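\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,mathtools,times,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\diff}{{\rm d}}

\title[Base-stock optimality with several supply modes]{An Inventory System with Several Supply Modes and Non-Crossing Lead Times: A Criterion for Base-Stock Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
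We study a single-item inventory system with any number of supply modes, which differ in unit price and in lead time. Demand is a L\'evy process (continuous review) or a random walk (periodic review) that satisfies a moment condition. Shortages are backordered, and the objective is the discounted sum of linear ordering costs and a convex inventory cost. Orders travel without crossing through an exogenous pipeline, which has finitely many stages and is initially empty. We compute base-stock levels from a sequence of scalar equations, and prove that the resulting policy is optimal whenever the gaps between the levels satisfy a finite system of linear inequalities. The converse holds under a non-degeneracy assumption, which covers every spectrally positive L\'evy demand with non-monotone paths: if one inequality fails, no base-stock policy is optimal for all initial inventory levels. For nested exponential lead times the inequalities always hold, and the problem is solved in terms of Wiener--Hopf factors. For constant lead times under periodic review, they say that the levels are a concave function of the lead time.

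\smallskip
\noindent AMS 2020 Subject Classifications: 90B05, 93E20, 60G51.

\section{Introduction}

A firm can usually obtain the same item in several ways. Air freight is fast and expensive, sea freight is slow and cheap, and road and rail lie in between. The standard way to coordinate such modes is a \emph{base-stock policy}, known as the dual-index policy when there are two of them \cite{VS}. Each mode has a constant target level. It is used to restore to that level the net inventory plus all orders that are sure to arrive no later than a new order in that mode.

Whether this rule is optimal is an old question. Fukuda \cite{Fukuda} proved that it is for two modes whose constant lead times differ by one period. Whittemore and Saunders \cite{WS} showed that, for a larger difference, optimal orders depend on the outstanding orders in a complicated way. Zhang \cite{Zhang} studied three modes with consecutive lead times, and Feng, Sethi, Yan and Zhang \cite{FSYZ} showed by a counterexample that base-stock structure need not extend beyond the two fastest. These results leave open which systems do have an optimal base-stock policy.

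P\'erez, Yamazaki and Zhang \cite{PYZ} recently solved a two-mode problem with spectrally positive L\'evy demand and no lead times, in which the cheap mode is available only at Poisson times. The present paper starts by reading their Poisson times as \emph{delivery dates}: a cheap order must be placed in advance, cannot be cancelled, and arrives at the next Poisson time. The cheap mode then has an exponential lead time and the state becomes two-dimensional. It turns out that two constant levels are still optimal, and the reason leads to a criterion for a general system.

\subsection{Our model}
Orders pass through a pipeline with stages $n,\dots,1,0$, where stage $0$ is the stock on hand. They are advanced by independent random \emph{moves} that preserve their order. A supply mode inserts orders at a given stage for a given unit price. Under periodic review, this includes the classical model with arbitrary constant lead times. Under continuous review, it includes exponential and Erlang lead times, and demand may jump in both directions. Shortages are backordered, the inventory cost $f$ is convex, and costs are discounted. We do not treat fixed ordering costs, the average-cost criterion, or constant lead times under continuous review.

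\subsection{Contributions and method}
We construct levels $b_0\le\dots\le b_n$ by solving at most $n+1$ monotone scalar equations in succession (Theorem \ref{thm:exist}). Let $a$ be the entry stage of the fastest mode in use, and for $j>a$ let $d_j=b_j-b_{j-1}$ be the target content of stage $j$. The criterion is that no move overfills a stage when the pipeline is at its target:
\begin{equation}\label{eq:intro}
\sum_{i:\,\sigma(i)=j}d_i\le d_j\qquad\text{for every move $\sigma$ and every stage $j>a$.}
\end{equation}
Suppose that the pipeline is initially empty and that the standing Assumptions \ref{as:f} and \ref{as:stages} hold. If \eqref{eq:intro} is satisfied, the base-stock policy is optimal among all adapted policies (Theorem \ref{thm:suff}). Under the non-degeneracy Assumption \ref{as:nd}, the levels are unique, and if \eqref{eq:intro} fails then no base-stock policy is optimal for all initial inventory levels (Theorem \ref{thm:main}). We do not determine the optimal policy in that case. The criterion has three main consequences.
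\begin{enumerate}
\item For nested exponential or geometric lead times, \eqref{eq:intro} always holds. This solves the problem for any number of modes and any prices. For L\'evy demand, the levels are expressed through Wiener--Hopf factors (Section \ref{sec:memoryless}).
\item For two modes, one of them instantaneous, there is a dichotomy under Assumption \ref{as:nd}. If the slow lead time is memoryless, a dual-index policy is optimal at all prices. Otherwise a dual-index policy that uses both modes is optimal at none (Section \ref{sec:all}).
\item For constant lead times under periodic review, \eqref{eq:intro} says that $j\mapsto b_j$ is concave. Fukuda's theorem is the case of two consecutive modes, where concavity is automatic. Under Assumption \ref{as:nd}, with three or more consecutive modes, optimality and non-optimality each occur on an open set of prices (Section \ref{sec:constant}).
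\end{enumerate}

The method avoids the dynamic programming equation, which has $n+1$ state variables. Under a base-stock policy the net inventory dominates an explicit running supremum, with equality if no stage is overfilled. In that case the expected marginal cost of a mode is the same whenever the mode is used, and is never smaller at other times. By convexity it then suffices to make these constants zero. For the converse, we take the lowest stage that can be overfilled and show that the first-order conditions at time zero are incompatible with those after an overflow.

\subsection{Literature review}
Exogenous non-crossing lead times go back to Kaplan \cite{Kaplan}; see also Song and Zipkin \cite{SZ96}. If orders in transit can be \emph{expedited}, the system is serial and, under suitable conditions, decomposes in the manner of Clark and Scarf \cite{CS}. This was shown by Lawson and Porteus \cite{LP} and, for random moves, by Kim, Klabjan and Simchi-Levi \cite{KKS}. Our equations for the levels are of this serial type, and the link between serial systems and first-passage problems appears in \cite{SZ13}. Expediting is not available here, since a fast order is an additional purchase. What is new is the condition under which the serial solution is attained by purchases alone, and the proof that base-stock policies fail otherwise.

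Other exact results for dual sourcing concern different models, such as a tandem queue with Poisson demand \cite{SXZZ} or a robust objective \cite{SV}. For constant lead times, recent work has concentrated on approximation. Base-surge policies are asymptotically optimal for long lead times \cite{XG}, with an exponentially small gap \cite{CLX}, and performance guarantees for simple policies are given in \cite{Xin,ee}.

The verification argument uses first-order conditions for singular control in the form developed by Bank and Riedel \cite{BR}. The selection of a barrier by equating a price with a discounted integral of $f'$ follows \cite{NY,PYZ}.

\subsection{Outline}
Section \ref{sec:setting} formulates the problem, and Section \ref{sec:policy} describes the inventory process under a base-stock policy. Section \ref{sec:select} states the conditions on the levels, and Section \ref{sec:exist} constructs the candidate levels. Section \ref{sec:verify} proves that the conditions are sufficient and necessary. Section \ref{sec:appl} gives the applications. Two proofs are deferred to the appendix.

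\section{Problem setting}\label{sec:setting}

Time runs through $[0,\infty)$ under continuous review and through $\{0,1,2,\dots\}$ under periodic review. In the latter case, $\diff t$ denotes counting measure and $t-$ means $t-1$. The cumulative demand $D$, with $D(0)=0$, is a L\'evy process or a random walk, respectively. We write $X\coloneqq-D$.

A \emph{move} is a non-decreasing map $\sigma$ of $\{0,\dots,n\}$ into itself with $\sigma(j)\le j$. It transfers the content of each stage $j$ to stage $\sigma(j)$. Moves occur at times $T(1)<T(2)<\cdots$, which form a Poisson process under continuous review and are $1,2,\dots$ under periodic review. We set $T(0)=0$. Successive moves are i.i.d.\ with support $\Sigma$. The demand, the times and the moves are independent, and $\mathbb F$ is the usual augmentation of the filtration they generate. At any given time, demand and moves precede orders.

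Let $\varphi_{s,t}$ be the composition of the moves in $(s,t]$, and define
\[
m(s,t)\coloneqq\max\{j:\varphi_{s,t}(j)=0\},\qquad s\le t.
\]
A unit in stage $j$ at time $s$ has arrived by time $t$ if and only if $j\le m(s,t)$. Since $\varphi_{u,t}=\varphi_{s,t}\circ\varphi_{u,s}$,
\begin{equation}\label{eq:flow}
\varphi_{u,s}(i)\le m(s,t)\iff i\le m(u,t),\qquad u\le s\le t.
\end{equation}
In particular, $s\mapsto m(s,t)$ is non-increasing, and $m(t,t)=0$. The \emph{lead time} from stage $j$ is $\Lambda_j\coloneqq\inf\{t:m(0,t)\ge j\}$, so that $0=\Lambda_0\le\dots\le\Lambda_n\le\Lambda_{n+1}=\infty$.

The \emph{supply modes} form a non-empty set $\M\subset\{0,\dots,n\}$, and the fastest is $j_0\coloneqq\min\M$. Mode $j$ inserts orders at stage $j$ for a unit price $c_j\ge0$, paid on ordering. We set $c_{n+1}\coloneqq0$. A \emph{policy} $\pi=(R_0,\dots,R_n)$ consists of non-decreasing, right-continuous, adapted processes with $R_j(0-)=0$ and $R_j\equiv0$ for $j\notin\M$. An initial state $x=(x_0,\dots,x_n)\in\R\times[0,\infty)^n$ lists the net inventory and the contents of the pipeline. The content of stage $j$ at time $t$ is
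\begin{equation}\label{eq:z}
z_j(t)\coloneqq\sum_i x_i1_{\{\varphi_{0,t}(i)=j\}}+\sum_i\int_{[0,t]}1_{\{\varphi_{s,t}(i)=j\}}\,\diff R_i(s)+X(t)1_{\{j=0\}}.
\end{equation}
The $j$th \emph{inventory position} is $y_j\coloneqq z_0+\dots+z_j$, with $y_j(0-)\coloneqq x_0+\dots+x_j$. The net inventory is $Y\coloneqq y_0$. For a discount rate $q>0$, the aim is to minimize over all policies
\[
v^\pi(x)\coloneqq\E\Big[\int_{[0,\infty)}e^{-qt}f(Y(t))\,\diff t+\sum_{j\in\M}c_j\int_{[0,\infty)}e^{-qt}\,\diff R_j(t)\Big]\in[0,\infty].
\]

The next two assumptions are in force throughout.

\begin{assumption}\label{as:f}
The function $f:\R\to[0,\infty)$ is convex, with $f'(-\infty)<0<f'(\infty)$. For some $r\ge1$, we have $f(y)=O(1+|y|^r)$ and $\E|D(1)|^r<\infty$.
\end{assumption}

It follows that the one-sided derivatives $f'_\pm$ are $O(1+|y|^{r-1})$. It also follows that the $r$th moment of $X^*(t)\coloneqq\sup_{s\le t}|X(s)|$ grows at most polynomially in $t$, by \cite[Theorem 25.18]{Sato} and subadditivity. At a kink, $f'$ means $f'_-$.

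\begin{assumption}\label{as:stages}
$\P(\Lambda_j<\Lambda_{j+1})>0$ for $j=0,\dots,n$.
\end{assumption}

This says only that different stages have different lead times and that delivery is possible from every stage. The last assumption is used for uniqueness and for the converse results, and only where stated.

\begin{assumption}\label{as:nd}
One of the following holds.
\begin{enumerate}
\item The function $f$ is differentiable and strictly convex. Under continuous review, $D$ does not have non-increasing paths. Under periodic review, $\P(D(1)>y)>0$ and $\P(D(1)<y)>0$ for every $y>0$.
\item Review is continuous, and $D$ is spectrally positive with non-monotone paths.
\end{enumerate}
\end{assumption}

Case (2) allows piecewise linear costs and is essentially the demand model of \cite{PYZ}.

\section{Base-stock replenishment policies}\label{sec:policy}

A \emph{level vector} is a sequence $-\infty\le b_0\le\dots\le b_n<\infty$ such that $b_j=b_{j-1}$ for $j\notin\M$, where $b_{-1}\coloneqq-\infty$. Monotonicity is no restriction, because $y_0\le\dots\le y_n$. Stage $j$ is \emph{active} if $b_j>b_{j-1}$. Let $a$ be the first active stage, with $a=n+1$ if there is none, and put
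\[
d_j\coloneqq b_j-b_{j-1}\in[0,\infty),\qquad a<j\le n.
\]
We say that a stage $j>a$ \emph{overflows} at time $t$ if $z_j(t)>d_j$.

The base-stock policy $\pi^b$ goes through the modes from the fastest to the slowest, and orders in mode $j$ the least amount that keeps $y_j\ge b_j$. Explicitly, let $\tau=T(k)$, and let $y_j^-$ and $z_j^-$ be the positions and contents at time $\tau$ just before ordering. For $\tau\le t<T(k+1)$, set
\begin{equation}\label{eq:policy}
\sum_{i\le j}\big(R_i(t)-R_i(\tau-)\big)=(I(t)-u_j)^+,
\end{equation}
where
\[
I(t)\coloneqq\sup_{\tau\le s\le t}(X(\tau)-X(s)),\qquad u_j\coloneqq\min_{i\le j}(y_i^--b_i),\qquad u_{-1}\coloneqq\infty.
\]
Each $R_j$ is non-decreasing because $u_j\le u_{j-1}$.

Let $\mathcal A$ be the class of non-decreasing, right-continuous, adapted processes $A$ with $A(0-)=0$ and $\E\int e^{-qt}A(t)^r\,\diff t<\infty$.

\begin{lemma}\label{lem:basic}
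Under $\pi^b$, the following hold.
\begin{enumerate}
\item $y_j(t)\ge b_j$ for all $t$, with equality for $\diff R_j$-a.e.\ $t$. If $j$ is not active, then $R_j\equiv0$.
\item For $j>a$ and $T(k)\le t<T(k+1)$, we have $z_j^-\le z_j(t)\le z_j^-\vee d_j$.
\item Each $R_j$ belongs to $\mathcal A$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:policy}, $y_j(t)=y_j^-+X(t)-X(\tau)+(I(t)-u_j)^+\ge b_j$. Mode $j$ is used in $[\tau,T(k+1))$ only if $u_j<u_{j-1}$. This forces $u_j=y_j^--b_j$ and $b_j>b_{j-1}$. In that case, $\diff R_j$ is carried by the times at which $X(\tau)-X(t)=I(t)\ge u_j$, and at these times $y_j(t)=b_j$. For $j>a$, the total amount ordered in mode $j$ is then at most
\[
u_{j-1}-u_j\le(y_{j-1}^--b_{j-1})-(y_j^--b_j)=d_j-z_j^-.
\]
This proves (1) and (2).

Moves do not decrease any position, so $u_n\ge X(\tau)-X(\tau-)$ for $k\ge1$. Hence the total ordered by time $t$ is at most a constant plus $2(1+N(t))X^*(t)$, where $N(t)$ is the number of moves in $(0,t]$. This gives (3).
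\end{proof}

\subsection{The net inventory}
For $s\le t$, with $\sup\emptyset=-\infty$, define
\begin{align*}
S_j(s,t)&\coloneqq\sup\{X(t)-X(u):s\le u\le t,\ m(u,t)\ge j\},\\
Z_b(s,t)&\coloneqq\max_j\big(b_j+S_j(s,t)\big)=\sup_{s\le u\le t}\big(b_{m(u,t)}+X(t)-X(u)\big),
\end{align*}
and write $Z_b(t)\coloneqq Z_b(0,t)$. These quantities depend only on the demand and the moves after time $s$.

For a fixed date $t$, let
\[
Q(s)\coloneqq y_{m(0,t)}(0-)+\sum_i\int_{[0,s]}1_{\{i\le m(u,t)\}}\,\diff R_i(u),\qquad s\le t.
\]
This is the supply committed by time $s$ that will have arrived by time $t$. It is non-decreasing in $s$, and \eqref{eq:flow} and \eqref{eq:z} give
\begin{equation}\label{eq:Q}
y_{m(s,t)}(s)=Q(s)+X(s),\qquad Y(t)=Q(t)+X(t).
\end{equation}

\begin{lemma}\label{lem:path}
Under $\pi^b$, the following hold pathwise.
\begin{enumerate}
\item For $s\le t$, we have $Y(t)\ge\big(y_{m(s,t)}(s)+X(t)-X(s)\big)\vee Z_b(s,t)$.
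\item Suppose that $z_i(s)\le d_i$ for all $s\le t$ and $a<i\le m(s,t)$. Then
\[
Y(t)=\big(y_{m(0,t)}(0-)+X(t)\big)\vee Z_b(t).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) follows from \eqref{eq:Q}, since $Q(t)\ge Q(u)\ge b_{m(u,t)}-X(u)$ for $u\le t$.

For (2), let $L\coloneqq Q(0-)\vee\sup_{s\le t}(b_{m(s,t)}-X(s))$, so that $Q(t)\ge L$. For $\diff Q$-a.e.\ $s$, Lemma \ref{lem:basic}(1) gives an active $i\le m(s,t)$ with $y_i(s)=b_i$. The hypothesis then yields $y_{m(s,t)}(s)\le b_{m(s,t)}$, and hence $Q(s)\le L$. The set $\{s\le t:Q(s)>L\}$ is therefore $\diff Q$-null. Its measure is at least $Q(t)-L$, so $Q(t)=L$.
\end{proof}

\section{Selection of levels}\label{sec:select}

An extra unit ordered in mode $j$ at time zero costs $c_j$ and raises the inventory from time $\Lambda_j$ onwards. We choose the levels so that its marginal cost, computed along $Z_b$, is non-negative for every mode and zero for the active ones.

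The process $Z_b$ may spend time at a kink of $f$, so a subgradient has to be selected. A \emph{refined level} is either $-\infty$ or a pair $\beta=(\ell,\theta)\in\R\times[0,1]$. Refined levels are ordered lexicographically. We write
\[
f'(\beta+y)\coloneqq(1-\theta)f'_-(\ell+y)+\theta f'_+(\ell+y),
\]
with the value $f'(-\infty)$ if $\beta$ or $y$ is $-\infty$. This expression is non-decreasing in $\beta$ and in $y$. Given refinements $\beta_j=(b_j,\theta_j)$ of the finite levels, and $\beta_j=-\infty$ for the others, put
\begin{equation}\label{eq:H}
\xi(s,t)\coloneqq\max_jf'\big(\beta_j+S_j(s,t)\big),\qquad H_j\coloneqq c_j+\E\int_{[\Lambda_j,\infty)}e^{-qt}\xi(0,t)\,\diff t,\quad j\in\M,
\end{equation}
and $H_{n+1}\coloneqq0$. The positive part of the integrand is integrable, so $H_j\in[-\infty,\infty)$. Whenever $Z_b(s,t)$ is finite, $\xi(s,t)$ is a subgradient of $f$ at that point. For differentiable $f$, simply $\xi=f'(Z_b)$.

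The two conditions on a level vector $b$ are
\begin{align*}
\mathfrak C:&\quad\text{for some }\theta_0,\dots,\theta_n,\ \ H_j\ge0\text{ for all }j\in\M,\text{ with equality if $j$ is active};\\
\mathfrak N:&\quad\sum_{i:\,\sigma(i)=j}d_i\le d_j\ \text{ for all }\sigma\in\Sigma\text{ and }a<j\le n.
\end{align*}
Condition $\mathfrak C$ determines the candidate levels. Condition $\mathfrak N$ rules out overflow.

\begin{lemma}\label{lem:noover}
If $\mathfrak N$ holds and $x_j\le d_j$ for all $j>a$, then no stage ever overflows under $\pi^b$.
\end{lemma}

\begin{proof}
The inequalities $z_j\le d_j$, $j>a$, are preserved by moves because of $\mathfrak N$, and by orders because of Lemma \ref{lem:basic}(2).
\end{proof}

\section{Existence of candidate levels}\label{sec:exist}

\begin{theorem}\label{thm:exist}
There exists a level vector satisfying $\mathfrak C$. It is obtained by solving at most $n+1$ monotone scalar equations in succession.
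\end{theorem}

\begin{proof}
In this proof, $l$ ranges over $\M\cup\{n+1\}$. For a process $\eta$, define
\[
C_l[\eta]\coloneqq c_l-\E\int_{[\Lambda_{j_0},\Lambda_l)}e^{-qt}\eta(t)\,\diff t,\qquad\kappa\coloneqq\min_lC_l[f'(-\infty)]\in[0,c_{j_0}].
\]
For $j<j_0$, put $\beta_j=-\infty$ and $\xi_j\equiv f'(-\infty)$. We choose $\beta_{j_0}\le\dots\le\beta_n$ in turn so that the processes $\xi_j(t)\coloneqq\xi_{j-1}(t)\vee f'(\beta_j+S_j(0,t))$ satisfy
\begin{equation}\label{eq:inv}
\min_{l>j}C_l[\xi_j]=\kappa.
\end{equation}
For $j=j_0-1$, this is the definition of $\kappa$. Suppose that it holds for $j-1$, and consider the non-increasing function
\[
G(\beta)\coloneqq\min_{l>j}C_l\big[\xi_{j-1}\vee f'(\beta+S_j(0,\cdot))\big].
\]
Since $S_j\le S_{j-1}$, we have $G(\beta_{j-1})=\min_{l>j}C_l[\xi_{j-1}]\ge\kappa$. If equality holds, take $\beta_j=\beta_{j-1}$.

Otherwise, the minimum in \eqref{eq:inv} for $j-1$ is attained at $l=j$. Thus $j\in\M$ and $C_j[\xi_{j-1}]=\kappa$. As $\ell\to\infty$, the term $l=n+1$ in $G(\ell,\theta)$ tends to
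\[
\kappa-c_j-f'(\infty)\,\E\int_{[\Lambda_j,\infty)}e^{-qt}\,\diff t<\kappa.
\]
The function $G$ is finite for real $\ell$. This is clear if $f'(-\infty)$ is finite. If it is not, then the present case occurs at $j=j_0$, so $\beta_{j_0}$ is finite and all later integrals converge. By monotone and dominated convergence, $G(\ell,0)$ and $G(\ell,1)$ are the left and right limits of $G$ at $\ell$, the function $G$ is continuous in $\theta$, and $G(\ell,\theta)\to G(-\infty)$ as $\ell\to-\infty$. Hence $G$ takes every intermediate value, and we may choose $\beta_j>\beta_{j-1}$ with $G(\beta_j)=\kappa$.

Finally, $\xi(0,\cdot)=\xi_n$ coincides with $\xi_{l-1}$ before time $\Lambda_l$. Therefore $C_l[\xi_n]=C_l[\xi_{l-1}]\ge\kappa$, with equality if $l=n+1$ or $\beta_l>\beta_{l-1}$. Since $H_l=C_l[\xi_n]-C_{n+1}[\xi_n]$, condition $\mathfrak C$ holds.
\end{proof}

Assumption \ref{as:nd} provides the following differentiability and strict monotonicity. The proof is in Appendix \ref{app:nd}.

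\begin{lemma}\label{lem:nd}
Suppose that Assumption \ref{as:nd} holds, and let $b$ be a level vector.
\begin{enumerate}
\item For $\diff t\otimes\P$-a.e.\ $(t,\omega)$, neither $Z_b(t)$ nor the net inventory $Y(t)$ under $\pi^b$ is at a kink of $f$.
\item Suppose that $f$ is not affine on $(b_0,\infty)$. Then, for every stage $j$ and every real $\gamma>b_j$,
\[
\Delta_j(\gamma)\coloneqq\E\int_{[\Lambda_j,\Lambda_{j+1})}e^{-qt}\big(f'(\gamma+X(t))-f'(Z_b(t))\big)^+\,\diff t>0.
\]
\end{enumerate}
\end{lemma}

\begin{remark}\label{rem:affine}
The hypothesis of (2) holds if $b_0=-\infty$. It also holds if $c_0+\E\int e^{-qt}f'(V(t))\,\diff t=0$ for $V=Z_b$ or for $V=Y$. Indeed, $V\ge b_0$, so otherwise (1) would give $f'(V)=f'(\infty)>0$ a.e. In particular, it holds under $\mathfrak C$.
\end{remark}

\begin{proposition}\label{prop:unique}
Under Assumption \ref{as:nd}, exactly one level vector satisfies $\mathfrak C$. We denote it by $b^*$.
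\end{proposition}

\begin{proof}
By Lemma \ref{lem:nd}(1), $H_j=H_j(b)$ does not depend on the refinement. Suppose that $b\ne b'$ both satisfy $\mathfrak C$, and let $j$ be the first stage at which they differ, say with $b_j>b'_j$. Then $j$ is active for $b$. Let $l$ be the first stage above $j$ that is active for $b'$, with $l=n+1$ if there is none. On $[\Lambda_j,\Lambda_l)$ we have $Z_b(t)\ge Z_{b'}(t)\vee(b_j+X(t))$. Lemma \ref{lem:nd}(2), applied to $b'$, gives the contradiction
\[
0\ge H_j(b)-H_l(b)>H_j(b')-H_l(b')\ge0.\qedhere
\]
\end{proof}

\section{Verification of optimality}\label{sec:verify}

Write $\langle g,A\rangle\coloneqq\E\int_{[0,\infty)}e^{-qs}g(s)\,\diff A(s)$. We use two identities, valid for $A\in\mathcal A$.

First, let $F(0)$ be an integrable functional of the demand increments and moves after time $0$, and let $F(s)$ be the same functional of those after time $s$. By the strong Markov property, the optional projection of $F$ is the constant $\E F(0)$. A process may be replaced by its optional projection when it is integrated against an adapted increasing process \cite[VI.57]{DM}. Hence
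\begin{equation}\label{eq:proj}
\langle F,A\rangle=\E[F(0)]\,\langle1,A\rangle.
\end{equation}

Second, let $Y$ be the net inventory under a base-stock policy, and let $\eta(t)$ be a measurable choice of subgradient of $f$ at $Y(t)$. For $j\in\M$, define
\begin{equation}\label{eq:g}
g_j(s)\coloneqq c_j+\int_{[s,\infty)}e^{-q(t-s)}\eta(t)1_{\{m(s,t)\ge j\}}\,\diff t.
\end{equation}
Fubini's theorem applies by Lemma \ref{lem:basic}(3) and H\"older's inequality, and gives
\begin{equation}\label{eq:fubini}
c_j\langle1,A\rangle+\E\int_{[0,\infty)}e^{-qt}\eta(t)\int_{[0,t]}1_{\{m(s,t)\ge j\}}\,\diff A(s)\,\diff t=\langle g_j,A\rangle.
\end{equation}

The next lemma says that, without overflow, the marginal cost of an order actually placed does not depend on the past.

\begin{lemma}\label{lem:slack}
Suppose that no stage ever overflows under $\pi^b$, and put
\[
\eta(t)\coloneqq f'_-\big(y_{m(0,t)}(0-)+X(t)\big)\vee\xi(0,t).
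\]
Then $\eta(t)$ is a subgradient of $f$ at $Y(t)$, and $\eta(t)\ge\xi(s,t)$ for $s\le t$. Moreover, for $\diff R_j$-a.e.\ $s$, we have $\eta(t)=\xi(s,t)$ for all $t\ge s$ with $m(s,t)\ge j$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{lem:path}(2), and the second from $S_i(0,t)\ge S_i(s,t)$.

Let $\tau$ be the last of the times $T(k)$ in $[0,s]$. For $\diff R_j$-a.e.\ $s$, we have $y_j(s)=b_j$ and $R_j(s)>R_j(\tau-)$. Fix such an $s$, and fix $t\ge s$ with $m\coloneqq m(s,t)\ge j$. As there is no overflow, $y_m(s)=b_m$, and so
\[
Q(\tau-)<Q(s)=b_m-X(s).
\]
For $u<s$ we have $b_m-X(u)\le b_{m(u,t)}-X(u)\le Q(u)\le Q(s)$, that is, $X(u)\ge X(s)$. Hence $S_i(0,t)=S_i(s,t)$ for $i\le m$. For $i>m$, the condition $m(u,t)\ge i$ forces $u<\tau$, so
\[
b_i+S_i(0,t)\le Q(\tau-)+X(t)<b_m+X(t)-X(s)\le b_m+S_m(s,t).
\]
The same strict bound holds for $y_{m(0,t)}(0-)+X(t)=Q(0-)+X(t)$. The corresponding terms in $\eta(t)$ are therefore at most $f'(\beta_m+S_m(s,t))$, and $\eta(t)=\xi(s,t)$.
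\end{proof}

\begin{theorem}\label{thm:suff}
Suppose that $b$ satisfies $\mathfrak C$ and $\mathfrak N$. Then $\pi^b$ is optimal for every initial state with $x_j\le d_j$ for all $j>a$. In particular, it is optimal for every initial state with an empty pipeline.
\end{theorem}

\begin{proof}
Let $\tilde\pi=(\tilde R_j)$ be a policy with finite cost and net inventory $\tilde Y$. The net inventory under the truncated policy $(\tilde R_j\wedge k)$ lies between $\tilde Y$ and the net inventory without orders, and it converges to $\tilde Y$ as $k\to\infty$. By convexity of $f$ and dominated convergence, the costs converge. We may therefore assume that each $\tilde R_j$ is bounded.

By Lemma \ref{lem:noover}, Lemma \ref{lem:slack} applies. Take $\eta$ from that lemma and define $g_j$ by \eqref{eq:g}. We have $f(\tilde Y)-f(Y)\ge\eta\,(\tilde Y-Y)$, so \eqref{eq:Q} and \eqref{eq:fubini} give
\[
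v^{\tilde\pi}(x)-v^{\pi^b}(x)\ge\sum_{j\in\M}\big(\langle g_j,\tilde R_j\rangle-\langle g_j,R_j\rangle\big).
\]
Let $F_j(s)$ be defined as $g_j(s)$, but with $\xi(s,t)$ in place of $\eta(t)$. It is a functional of the demand and moves after time $s$. Its mean is $H_j\ge0$, so it is integrable. By Lemma \ref{lem:slack}, $g_j\ge F_j$, with equality $\diff R_j$-a.e. Hence \eqref{eq:proj} yields
\[
\langle g_j,\tilde R_j\rangle\ge H_j\langle1,\tilde R_j\rangle\ge0,\qquad\langle g_j,R_j\rangle=H_j\langle1,R_j\rangle=0.
\]
The last equality holds because $H_j=0$ if $j$ is active and $R_j\equiv0$ otherwise.
\end{proof}

\subsection{Necessity of the conditions}
We now prove the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{as:nd} holds. A base-stock policy $\pi^b$ is optimal for every initial state with an empty pipeline if and only if $b=b^*$ and $b^*$ satisfies $\mathfrak N$.
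\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{thm:suff}. Suppose conversely that $\pi^b$ is optimal for every state $(x_0,0,\dots,0)$. By Proposition \ref{prop:unique}, it suffices to prove that $b$ satisfies $\mathfrak N$ and $\mathfrak C$.

\emph{Step 1: first-order conditions.} Define $g_j$ by \eqref{eq:g} with $\eta=f'(Y)$, and put $g_{n+1}\equiv0$. Let $j\in\M$ and $A\in\mathcal A$. We may replace $R_j$ by $R_j+\varepsilon A$ for $\varepsilon>0$, and also for $-1\le\varepsilon<0$ if $\diff A\le\diff R_j$. By Lemma \ref{lem:nd}(1), dominated convergence and \eqref{eq:fubini}, the derivative of the cost at $\varepsilon=0$ is $\langle g_j,A\rangle$. Therefore
\begin{equation}\label{eq:foc}
\langle g_j,A\rangle\ge0,\qquad\text{with equality if }\diff A\le\diff R_j.
\end{equation}
In particular, $\E g_j(0)\ge0$ for every $j\in\M$.

If no stage is active, $\mathfrak N$ is empty and we go to Step 5. Otherwise, fix $x_0<b_a$. Every active mode is then used at time zero, and $z_j(0)=d_j$ for $j>a$. By \eqref{eq:foc},
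\begin{equation}\label{eq:zero}
\E g_j(0)=0\qquad\text{for every active }j.
\end{equation}
By Remark \ref{rem:affine}, Lemma \ref{lem:nd}(2) is available.

In Steps 2 and 3, we suppose for a contradiction that some stage overflows with positive probability. Let $j>a$ be the lowest such stage. Let $l$ be the first active stage above $j$, with $l=n+1$ if there is none. Then
\begin{equation}\label{eq:diff}
g_a(s)-g_l(s)=c_a-c_l+\int_{[s,\infty)}e^{-q(t-s)}f'(Y(t))1_{\{a\le m(s,t)<l\}}\,\diff t.
\end{equation}

\emph{Step 2: overflow does not affect \eqref{eq:diff} at $s=0$.} Fix $t$ with $a\le m(0,t)<l$. We check the hypothesis of Lemma \ref{lem:path}(2). Almost surely, the stages strictly between $a$ and $j$ never overflow. Let $s\le t$. By \eqref{eq:flow}, any stock in a stage $i\le m(s,t)$ at time $s$ was ordered, at some time $u$, into an active stage not exceeding $m(u,t)\le m(0,t)<l$. By the choice of $l$, that stage is at most $j$.

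It follows that the stages $i$ with $j<i\le m(s,t)$ are empty at time $s$. If $j\le m(s,t)$, then $j\le m(s',t)$ for all $s'\le s$, so it also follows that no move up to time $s$ has carried stock into stage $j$ from above. Lemma \ref{lem:basic}(2) then gives $z_j(s)\le d_j$.

Lemma \ref{lem:path}(2) thus applies. Since $Z_b(t)\ge b_a+X(t)>x_0+X(t)$, it gives $Y(t)=Z_b(t)$. By \eqref{eq:zero} and \eqref{eq:diff},
\begin{equation}\label{eq:mean}
c_a-c_l+\E\int_{[\Lambda_a,\Lambda_l)}e^{-qt}f'(Z_b(t))\,\diff t=0.
\end{equation}

\emph{Step 3: overflow raises \eqref{eq:diff} at a later order.} For $\delta>0$, let
\[
\diff A(s)\coloneqq1_{\{z_j(s)\ge d_j+\delta\}}\,\diff R_a(s).
\]
We claim that $\langle1,A\rangle>0$ for some $\delta$. By Lemma \ref{lem:basic}(2), there are $k\ge1$ and $\delta>0$ such that $z_j^-\ge d_j+\delta$ at time $T(k)$ with positive probability. The inequality $z_j\ge d_j+\delta$ then persists until the next move. Under continuous review, $X$ falls by more than any given amount before that move with positive probability. Under periodic review, the demand at time $T(k)$ is unbounded above and is independent of the past and of the current move, which determine $z_j^-$. In both cases mode $a$ is used during the overflow with positive probability, as claimed.

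Put $\gamma\coloneqq b_j+\delta$. For $\diff A$-a.e.\ $s$, we have $y_j(s)\ge b_{j-1}+z_j(s)\ge\gamma$. Lemma \ref{lem:path}(1) and \eqref{eq:diff} then give $g_a(s)-g_l(s)\ge F(s)$, where
\begin{align*}
F(s)\coloneqq c_a-c_l&+\int_{[s,\infty)}e^{-q(t-s)}f'(Z_b(s,t))1_{\{a\le m(s,t)<l\}}\,\diff t\\
&+\int_{[s,\infty)}e^{-q(t-s)}\big(f'(\gamma+X(t)-X(s))-f'(Z_b(s,t))\big)^+1_{\{m(s,t)=j\}}\,\diff t.
\end{align*}
By \eqref{eq:mean}, $\E F(0)=\Delta_j(\gamma)>0$. From \eqref{eq:foc} and \eqref{eq:proj} we obtain the contradiction
\[
0\ge\langle g_a,A\rangle-\langle g_l,A\rangle\ge\Delta_j(\gamma)\,\langle1,A\rangle>0.
\]

\emph{Step 4: condition $\mathfrak N$.} We have shown that, almost surely, no stage overflows. By Lemma \ref{lem:basic}(2), $z_i=d_i$ for all $i>a$ until the first move. That move equals any given $\sigma\in\Sigma$ with positive probability, and it then leaves $\sum_{i:\sigma(i)=j}d_i$ in stage $j>a$. Hence $\mathfrak N$ holds.

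\emph{Step 5: condition $\mathfrak C$.} Lemmas \ref{lem:noover} and \ref{lem:path}(2) now give $Y(t)=(x_0+X(t))\vee Z_b(t)$ for all $t$ and $x_0$. By monotone convergence, $\E g_j(0)\downarrow H_j$ as $x_0\downarrow-\infty$. Step 1 shows that $H_j\ge0$ for $j\in\M$, with equality for active $j$.
\end{proof}

\begin{remark}\label{rem:weak}
In case (1) of Assumption \ref{as:nd}, the proof that an optimal $\pi^b$ satisfies $\mathfrak N$ and $\mathfrak C$ needs strict convexity of $f$ only on $[b_a,\infty)$; see Appendix \ref{app:nd}. For policies with $b_a\ge0$, it therefore covers the usual expected one-period holding and backorder cost when demand has a positive density on $(0,\infty)$.
\end{remark}

\begin{remark}
The restriction on the initial pipeline in Theorem \ref{thm:suff} cannot be dropped. Suppose that Assumption \ref{as:nd} holds, that $b=b^*$, that $x_j>d_j$ for some $j>a$, and that $x_0$ is so low that mode $a$ is used at time zero. Lemma \ref{lem:path}(1) gives $\E g_a(0)\ge H_a+\Delta_j(b_{j-1}+x_j)>0$, which violates \eqref{eq:foc}.
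\end{remark}

\section{Applications}\label{sec:appl}

In this section, \emph{optimal} means optimal for every initial state with an empty pipeline.

\subsection{Memoryless lead times}\label{sec:memoryless}
For $0\le k\le n$, let $\sigma_k$ be the move that delivers the stages up to $k$ and leaves the others in place: $\sigma_k(i)=i1_{\{i>k\}}$. We call the pipeline \emph{nested memoryless} if $\Sigma\subset\{\sigma_0,\dots,\sigma_n\}$. Each mode then delivers all of its outstanding orders at once, and a delivery date of one mode is also a delivery date of the faster modes. The lead times $\Lambda_1,\dots,\Lambda_n$ are exponential or geometric.

\begin{theorem}\label{thm:memoryless}
For a nested memoryless pipeline, any set of modes and any prices, the base-stock policy with the levels of Theorem \ref{thm:exist} is optimal. Only Assumptions \ref{as:f} and \ref{as:stages} are required.
\end{theorem}

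\begin{proof}
For $j\ge1$, the equality $\sigma_k(i)=j$ forces $i=j$. Hence every level vector satisfies $\mathfrak N$, and Theorem \ref{thm:suff} applies.
\end{proof}

Under continuous review, the equations for the levels can be written explicitly. Let $\lambda_1>\dots>\lambda_n>\lambda_{n+1}=0$, and let $\sigma_k$ occur at rate $\lambda_k-\lambda_{k+1}$, so that $\Lambda_k$ has rate $\lambda_k$. Take independent random variables as follows. For $0\le i\le n$, let $U_i$ and $V_i$ have the laws of the supremum and the infimum of $X$ up to an independent exponential time with rate $q+\lambda_{i+1}$. For $1\le i\le n$, let $B_i$ be Bernoulli with mean $(\lambda_i-\lambda_{i+1})/(q+\lambda_i)$, and let $B_0=1$. Define
\[
\zeta_j\coloneqq\max\Big\{b_i+U_i+\sum_{k<i}B_k(U_k+V_k):\ i=j,\text{ or }i<j\text{ and }B_i=1\Big\}.
\]
Put $w_0\coloneqq(q+\lambda_1)^{-1}$ and $w_j\coloneqq(q+\lambda_{j+1})^{-1}-(q+\lambda_j)^{-1}$ for $j\ge1$. The next result is proved in Appendix \ref{app:wh}.

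\begin{proposition}\label{prop:wh}
In this setting, for $0\le j\le n$ and measurable $\phi\ge0$,
\[
\E\int_{[\Lambda_j,\Lambda_{j+1})}e^{-qt}\phi(Z_b(t))\,\diff t=w_j\,\E\phi(\zeta_j).
\]
\end{proposition}

Suppose that every stage is a mode, and that $f$ is differentiable or Assumption \ref{as:nd}(2) holds. The equations $H_0=\dots=H_n=0$ then read
\begin{equation}\label{eq:tri}
\E f'(\zeta_j)=-\frac{c_j-c_{j+1}}{w_j},\qquad j=0,\dots,n.
\end{equation}
The $j$th equation involves only $b_0,\dots,b_j$, and any non-decreasing solution gives an optimal policy. If there is no such solution, the recursion of Theorem \ref{thm:exist} selects the modes to be left unused.

\begin{example}
Take $n=1$ and $\lambda_1=\lambda$. Let the instantaneous mode cost $K_c$, and let the slow mode cost $K_p$, paid on delivery. This corresponds to $c_0=K_c$ and $c_1=\lambda K_p/(q+\lambda)$. It is the model of \cite{PYZ}, except that cheap orders have to be committed in advance. Equations \eqref{eq:tri} become
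\[
\E f'(b_0+U_0)=\lambda K_p-(q+\lambda)K_c,\qquad\E f'\big(b_0+U_0+(d_1+U_1+V_0)^+\big)=-qK_p.
\]
Under Assumption \ref{as:nd}(2), $U_0$ is exponential with rate $\Phi(q+\lambda)$, where $\Phi$ is the right inverse of the Laplace exponent of $X$. The first equation is then $\Gamma_2(b_0)=0$ in the notation of \cite[Lemma 5.1]{PYZ}. There, this root serves as an upper bound for the lower barrier. Here it is the optimal level whenever both modes are used.

For $f(y)=y^2$ and any L\'evy demand with finite variance, the equations reduce to
\[
b_0=-\E U_0-\frac{(q+\lambda)K_c-\lambda K_p}{2},\qquad\E(d_1+U_1+V_0)^+=\frac{(q+\lambda)(K_c-K_p)}{2}.
\]
They have a solution with $d_1>0$ exactly when $(q+\lambda)(K_c-K_p)>2\,\E(U_1+V_0)^+$. Otherwise the recursion leaves the slow mode inactive: the discount is too small to justify the commitment.
\end{example}

\subsection{Optimality at all prices}\label{sec:all}
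The criterion also identifies the pipelines for which the prices play no role.

\begin{corollary}\label{cor:all}
Fix the demand, $f$, $q$, the pipeline and $\M$, and suppose that Assumption \ref{as:nd} holds. An optimal base-stock policy exists for all prices if and only if
\begin{equation}\label{eq:all}
\sigma(i)=i\ \text{ or }\ \sigma(i)\le j_0\qquad\text{for all }i\in\M\text{ and }\sigma\in\Sigma.
\end{equation}
If there are two modes and \eqref{eq:all} fails, then, whatever the prices, no base-stock policy with both modes active is optimal. If $\M=\{0,i\}$ with $i\ge1$, then \eqref{eq:all} holds if and only if $\Lambda_i$ is exponential or geometric.
\end{corollary}

\begin{proof}
Under \eqref{eq:all}, an active stage $i$ with $\sigma(i)=j>a\ge j_0$ satisfies $i=j$. Thus $\mathfrak N$ holds for every level vector.

Suppose instead that $\sigma(i)=j$ with $i\in\M$ and $j_0<j<i$. Then $\mathfrak N$ requires $d_i\le d_j$ whenever $a=j_0$. With two modes, both active, this is impossible because $d_j=0$. In general, choose a level vector with all modes active and $d_i>d_j$, and define
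\begin{equation}\label{eq:prices}
c_k(b)\coloneqq-\E\int_{[\Lambda_k,\infty)}e^{-qt}f'(Z_b(t))\,\diff t,\qquad k\in\M.
\end{equation}
After all levels are lowered by a large enough constant, these prices are positive, because $f'(-\infty)<0$. For these prices $b^*=b$, so no base-stock policy is optimal by Theorem \ref{thm:main}.

Finally, let $\M=\{0,i\}$. Under \eqref{eq:all}, $\Lambda_i$ is clearly memoryless. Otherwise, an order still outstanding at time $1$ has moved to a lower stage with positive probability. By Assumption \ref{as:stages}, its residual lead time is then strictly smaller than $\Lambda_i$ in the stochastic order, so $\Lambda_i$ is not memoryless.
\end{proof}

\subsection{Constant lead times}\label{sec:constant}
Consider periodic review with the single move $\sigma(j)=(j-1)^+$. Mode $j$ has lead time $j$, and $m(s,t)=(t-s)\wedge n$. By time reversal, $Z_b(t)$ has the law of $\max_{0\le u\le t}(b_{u\wedge n}-D(u))$.

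\begin{corollary}\label{cor:concave}
In this model, let $b$ satisfy $\mathfrak C$. If $j\mapsto b_j$ is concave on $\{a,\dots,n\}$, then $\pi^b$ is optimal. Under Assumption \ref{as:nd}, the following also hold.
\begin{enumerate}
\item An optimal base-stock policy exists only if $b^*$ is concave on $\{a,\dots,n\}$. In particular, its active modes must have consecutive lead times.
\item Let $\M=\{0,\dots,n\}$ with $n\ge2$. There is a non-empty open set of prices for which a base-stock policy with all modes active is optimal. There is also a non-empty open set of prices for which no base-stock policy is optimal.
\end{enumerate}
\end{corollary}

\begin{proof}
Condition $\mathfrak N$ reads $d_{j+1}\le d_j$ for $a<j<n$. The first claim and (1) therefore follow from Theorems \ref{thm:suff} and \ref{thm:main}.

For (2), consider the map \eqref{eq:prices} on the open set of strictly increasing $b\in\R^{n+1}$ that give positive prices. It is continuous, and it is injective by Proposition \ref{prop:unique}. By invariance of domain, it is open. Take the images of the sets $\{d_1>\dots>d_n\}$ and $\{d_2>d_1\}$, which are non-empty as in the proof of Corollary \ref{cor:all}.
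\end{proof}

\begin{example}
Let $\M=\{0,1,2\}$, let $D(1)$ be exponential with mean $1$, and let
\[
f(y)=\E\big[h(y-D(1))^++p(D(1)-y)^+\big],\qquad h,p>0.
\]
Define
\[
\rho_0=\frac{h+c_0-c_1}{h+p},\qquad\rho_1=\frac{h+e^q(c_1-c_2)}{h+p},\qquad\rho_2=\frac{h+e^{2q}(1-e^{-q})c_2}{h+p},
\]
and suppose that $1>\rho_0>\rho_1>\rho_2$. Since $f'(y)=h-(h+p)\P(D(1)>y)$, the equations $H_0=H_1=H_2=0$ state that
\[
\P\big(D(u+1)>b_u\text{ for }u=0,\dots,j\big)=\rho_j,\qquad j=0,1,2.
\]
Their solution is given by $b_0=-\log\rho_0>0$ and
\[
(1+d_1)e^{-d_1}=\frac{\rho_1}{\rho_0},\qquad\Big((1+d_1)(1+d_2)+\frac{d_2^2}{2}\Big)e^{-d_1-d_2}=\frac{\rho_2}{\rho_0}.
\]
The left-hand side of the last equation decreases in $d_2$. By Theorem \ref{thm:suff} and Remark \ref{rem:weak}, this three-mode base-stock policy is optimal if and only if $d_2\le d_1$, that is,
\[
\frac{\rho_2}{\rho_0}\ge\Big(1+2d_1+\frac32d_1^2\Big)e^{-2d_1}.
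\]
\end{example}

\appendix
\section{Proofs}

We use the following standard facts. Let $\overline X$ and $\underline X$ be the running supremum and infimum of a L\'evy process $X$, and let $\mathbf e_\alpha$ be an independent exponential time with rate $\alpha>0$.

For fixed $t$, the process reversed at $t$ has the same law as $X$. In particular, $(X(t),X(t)-\underline X(t))$ has the law of $(X(t),\overline X(t))$. By the Wiener--Hopf factorization \cite[Section 45]{Sato}, $\overline X(\mathbf e_\alpha)$ and $X(\mathbf e_\alpha)-\overline X(\mathbf e_\alpha)$ are independent, and the latter has the law of $\underline X(\mathbf e_\alpha)$.

If $X$ is spectrally negative with non-monotone paths, then $\overline X(\mathbf e_\alpha)$ is exponential with rate $\Phi(\alpha)$, and
\[
\P(-\underline X(\mathbf e_\alpha)\in\diff y)=\frac{\alpha}{\Phi(\alpha)}e^{\Phi(\alpha)y}\,W_{\Phi(\alpha)}(\diff y),\qquad y\ge0.
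\]
Here $W_{\Phi(\alpha)}$ is the scale function of the exponentially tilted process, and it is strictly increasing \cite[Chapter 8]{Kyp}. Hence $\underline X(\mathbf e_\alpha)$ has support $(-\infty,0]$.

\subsection{Proof of Lemma \ref{lem:nd}}\label{app:nd}
(1) Only case (2) of Assumption \ref{as:nd} needs an argument. For $\tau=T(k)\le t<T(k+1)$, both $Y(t)$ and $Z_b(t)$ have the form
\[
\big(L+X(t)-X(\tau)\big)\vee\Big(b_0+X(t)-\inf_{\tau\le s\le t}X(s)\Big),
\]
where $L\in[-\infty,\infty)$ is known at time $\tau$. The variables $X(\mathbf e_q)$ and $X(\mathbf e_q)-\underline X(\mathbf e_q)$ have no atoms. By the strong Markov property, each of the two terms spends zero time at any given real point. Since $f$ has countably many kinks, the claim follows.

(2) By Assumption \ref{as:stages}, there is a finite sequence of moves in $\Sigma$ whose composition sends exactly the stages $0,\dots,j$ to $0$. It is empty if $j=0$. Choose a real number $\gamma_1\in[b_j,\gamma)$ and put $\delta\coloneqq\gamma-\gamma_1$.

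In case (1) of Assumption \ref{as:nd}, consider the pairs $(t,\omega)$ for which the moves in $(0,t]$ form this sequence and $\sup_{s\le t}D(s)<\delta$. They have positive measure. Under continuous review, take $t$ small. Under periodic review, use that $\P(D(1)<y)>0$ for all $y>0$. On this set, $m(0,t)=j$ and
\[
Z_b(t)\vee b_j<\gamma+X(t).
\]
Hence $f'(Z_b(t))<f'(\gamma+X(t))$. Only strict convexity on $(b_j,\infty)$ was used, which justifies Remark \ref{rem:weak}.

In case (2), choose $k>b_0$ in the support of the measure $f''$, so that $f'(y)<f'(y')$ whenever $y<k<y'$. Choose a real number $\gamma_0$ with $b_0\le\gamma_0\le\gamma_1$ and $\gamma_0<k$. Fix $\varepsilon>0$ with $\P(X^*(\varepsilon)<\delta/4)>0$. Consider the pairs $(t,\omega)$ with $t>\varepsilon$ such that
\begin{enumerate}
\item[(i)] the moves in $(0,\varepsilon]$ form the chosen sequence, there is no move in $(\varepsilon,t]$, and $X^*(\varepsilon)<\delta/4$;
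\item[(ii)] $X(t)-X(\varepsilon)\in J\coloneqq(k-\gamma_1-3\delta/4,\ k-\gamma_1-\delta/2)$ and $X(t)-\inf_{\varepsilon\le s\le t}X(s)<k-\gamma_0$.
\end{enumerate}
Since $J\subset(-\infty,k-\gamma_0)$, the facts above give $\P(X(\mathbf e_q)\in J,\ \overline X(\mathbf e_q)<k-\gamma_0)>0$. By time reversal and independence, these pairs have positive measure. On this set, $m(0,t)=j$ and $m(s,t)=0$ for $s\ge\varepsilon$. Therefore
\[
Z_b(t)\le\big(\gamma_1+\delta/4+X(t)\big)\vee\Big(\gamma_0+X(t)-\inf_{\varepsilon\le s\le t}X(s)\Big)<k<\gamma+X(t),
\]
and again $f'(Z_b(t))<f'(\gamma+X(t))$. \qed

\subsection{Proof of Proposition \ref{prop:wh}}\label{app:wh}
The left-hand side equals $q^{-1}\E[\phi(Z_b(\mathbf e_q));\,m(0,\mathbf e_q)=j]$. Here $m(s,t)$ is the largest $k$ such that $\sigma_k$ occurs in $(s,t]$, or zero if there is none. Put $M(u)\coloneqq m(0,u)$. Reversing time at $\mathbf e_q$ shows that $(Z_b(\mathbf e_q),m(0,\mathbf e_q))$ has the law of
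\[
\Big(\sup_{u\le\mathbf e_q}\big(b_{M(u)}+X(u)\big),\ M(\mathbf e_q)\Big).
\]

The chain $M$, killed at $\mathbf e_q$, starts at $0$ and stays in state $i$ for an exponential time with rate $q+\lambda_{i+1}$. Independently of that time, it then jumps to $k>i$ with probability
\[
\frac{\lambda_k-\lambda_{k+1}}{q+\lambda_{i+1}}=\P(B_{i+1}=\dots=B_{k-1}=0,\ B_k=1),
\]
and is otherwise killed. The set of states visited therefore has the law of $\{i:B_i=1\}$. In particular, $\P(M(\mathbf e_q)=j)=qw_j$, and conditioning on this event does not change the law of the visits below $j$.

Given the states visited, the increments of $X$ over the successive sojourns are independent. By the Wiener--Hopf factorization, the supremum and the terminal value of the increment over the sojourn in state $i$ have the joint law of $(U_i,U_i+V_i)$. Given $M(\mathbf e_q)=j$, the supremum above thus has the law of $\zeta_j$. \qed

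\end{document}
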